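# Singular Hessians and the Turnpike Property

Claude

*Autonomous unpublished manuscript*

#### Abstract

We consider discounted dynamic programs on a compact convex set, whose return is strictly concave and of class $C^2$ near an interior, reachable golden rule. The Hessian there may be singular. We determine which Hessians force the turnpike property, and which exclude chaos, for discount factors close to one. The answer depends on one number $d$: half the number of roots of modulus one of the characteristic polynomial of the undiscounted Euler equation, or $\infty$ if this polynomial vanishes identically. If $d=0$, all optimal paths converge to one steady state. If $d=1$, they converge to cycles of period at most two, and the turnpike property can fail. Every Hessian with $d\ge2$ belongs to a $C^2$ return whose policy has positive topological entropy at every discount factor. When $d$ is finite, it is also the largest dimension that the global attractor can have for discount factors close to one.

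**Keywords**: dynamic programming, quadratic approximation, singular Hessian, turnpike theorem, topological entropy.

## 1 Introduction

Our subject is the long-run behaviour of the solutions of

$$v_\beta(x_0)=\max\sum_{t=0}^{\infty}F(x_t,x_{t+1})\beta^t\qquad\text{s.t. }(x_t,x_{t+1})\in\Omega,\ x_0\text{ given},\tag{1}$$

where $x_t\in\Re^n$, $\beta\in(0,1)$ and $F$ is strictly concave. Let $x^*$ be the golden rule, that is, the maximizer of $F(x,x)$. The second-order term in the expansion of $F$ at $(x^*,x^*)$ is a form $q(x,y)=(x,y)'Q(x,y)$ with a negative semidefinite matrix

$$Q=\begin{bmatrix}A&B\\B'&C\end{bmatrix}.$$

Two kinds of theorem describe the optimal paths when $\beta$ is close to one. If $Q$ is negative definite, they converge to a single steady state. This is the asymptotic turnpike theorem, which goes back to SCHEINKMAN [14]. If only strict concavity is assumed, they eventually stay near $x^*$. This is the neighbourhood turnpike theorem of MCKENZIE [5], which does not describe the motion inside the neighbourhood.

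In the opposite direction, BOLDRIN AND MONTRUCCHIO [2] showed that any smooth map is an optimal policy for small $\beta$. Chaos under mild discounting was obtained in [10], [12] and [13], with models that change with $\beta$. For one state variable and a given $\beta$, a characterization of the turnpike property is in MITRA [8].

Strict concavity does not prevent $Q$ from being singular. MONTRUCCHIO AND UBERTI [11] solved the quadratic program with a singular matrix, and found that it is governed by the sequences along which $q$ vanishes. Since quadratic programs serve as approximations of (1), one would like to know what a singular $Q$ says about the nonlinear problem.

1. Which matrices $Q$ guarantee the asymptotic turnpike theorem, whatever the higher-order terms of $F$?
2. Which matrices at least rule out chaos for $\beta$ close to one?
3. How large can the set be on which the long-run motion takes place?

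Theorem 1 in Section 2 answers the first two questions for every $Q$. Theorem 3 in Section 3 answers the third whenever the characteristic polynomial of the Euler equation is not identically zero. Section 4 contains the proofs.

Part (i) of Theorem 1 is close to the classical saddle-point arguments. Its hypothesis is an infinitesimal form of McKenzie's exclusion of cycles on the von Neumann facet [6]. The contribution of this paper is the converse and the treatment of the remaining matrices. Among the tools, we borrow value losses from [5], the implicit function theorem on bounded sequences from ARAUJO AND SCHEINKMAN [1], and the construction of returns with a prescribed policy from [2] and MITRA AND SORGER [9]. Lemma 7 is modelled on the cone conditions used for inertial manifolds [3].

## 2 Results

### 2.1 Notation

$Sym_-(2n)$ is the cone of symmetric negative semidefinite matrices of order $2n$, and $\mathcal N(Q)$ is the null-space of $Q$. We write $z=(x,y)$. For a subspace $E\subset\Re^n$, $\pi$ is the orthogonal projection on $E$ and $\pi^\perp=I-\pi$.

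A *model* is a triple $(X,\Omega,F)$ with the following properties.

**A1)** $X\subset\Re^n$ and $\Omega\subset X\times X$ are compact and convex, and $x\mapsto\{y:(x,y)\in\Omega\}$ is a continuous correspondence with nonempty values. $F$ is continuous and strictly concave on $\Omega$.

**A2)** The golden rule satisfies $(x^*,x^*)\in\operatorname{int}\Omega$, and $F$ is $C^2$ near this point.

**A3)** $x^*$ can be reached from every state, in a number of steps that is bounded on $X$.

The discount factor is not part of the model. We call $Q=\frac12D^2F(x^*,x^*)$ the *quadratic part* of the model.

Optimal paths are unique, and they are the orbits of a continuous policy $g_\beta:X\to X$ (see [15]). The *turnpike property* holds at $\beta$ if all of them converge to the same steady state. The policy is *chaotic* if its topological entropy is positive. "For all $\beta$ near one" means for all $\beta$ in an interval $(\beta_0,1)$, which may depend on the model.

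For $Q\in Sym_-(2n)$ put

$$\Delta(\lambda)=\det\left(B\lambda^2+(A+C)\lambda+B'\right).$$

We define $d(Q)$ as half the number of roots of $\Delta$ on the unit circle, counted with multiplicity. This is an integer by Proposition 2. If $\Delta\equiv0$, we set $d(Q)=\infty$.

### 2.2 Main results: the three classes of matrices

**Theorem 1** *Let $Q\in Sym_-(2n)$.*

- **i)** *If $d(Q)=0$, every model with quadratic part $Q$ has the turnpike property for all $\beta$ near one.*
- **ii)** *If $d(Q)=1$, then in every model with quadratic part $Q$, for all $\beta$ near one, each optimal path converges to a steady state or to a cycle of period two, and the policy is not chaotic. If moreover $\Delta(1)=0$, the limits are steady states.*
- **iii)** *If $d(Q)\ge1$, there is a model with quadratic part $Q$ and a polynomial return in which the turnpike property fails for all $\beta$ near one.*
- **iv)** *If $d(Q)\ge2$, there is a model with quadratic part $Q$ and a $C^2$ return whose policy is chaotic for every $\beta\in(0,1)$. There is also one with a $C^\infty$ return whose policy is chaotic for all $\beta$ in an open dense subset of $(0,1)$.*

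Thus $Q$ guarantees the asymptotic turnpike theorem if and only if $d(Q)=0$, and it rules out chaos near $\beta=1$ if and only if $d(Q)\le1$.

As an illustration, take $q=-|y-Mx|^2$. Then $d(Q)$ is the number of eigenvalues of $M$ on the unit circle. For every $M$, the matrix $Q$ has rank $n$ and the value function of the quadratic program is zero. Hence neither the rank nor that value function decides the class. The rank does give a sufficient condition: by Proposition 2 and Lemma 4, $\dim\mathcal N(Q)\le1$ implies $d(Q)\le1$.

The returns in (iii) and (iv) are not monotone, but one more state variable makes them so. Add $b[s-\tilde s-(s^2+\tilde s^2)/4]$ to $F$, where $s,\tilde s\in[-1,1]$ are the current and next values of the new variable. Use the coordinates $x_1,\dots,x_n$ and $s-\sum x_i$. For large $b$, the return increases in current stocks and decreases in future ones. The number $d$ is unchanged, and the old policy is a factor of the new one.

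We do not decide whether, in (iv), a $C^\infty$ return can always serve for every $\beta$.

## 3 The dimension of the attractor

Call $(E,U)$ a *neutral pair* for $Q$ if $E$ is a subspace of $\Re^n$, $U:E\to E$ is a linear map whose eigenvalues all have modulus one, and $(x,Ux)\in\mathcal N(Q)$ for all $x\in E$. Such a space $E$ lies in the space $N_Q$ of [11].

**Proposition 2** *If $\Delta\not\equiv0$, there is a neutral pair $(E_Q,U_Q)$ with $\dim E_Q=d(Q)$. Its orbits are exactly the sequences $(u_t)_{t\in\mathbb Z}$ of polynomial growth with $(u_t,u_{t+1})\in\mathcal N(Q)$ for all $t$.*

The *global attractor* is $\mathcal A_\beta=\bigcap_t g_\beta^t(X)$. It consists of the states that lie on two-sided orbits of $g_\beta$, and all optimal paths approach it uniformly.

**Theorem 3** *Let $d(Q)<\infty$, and let $\pi$ be the projection on $E_Q$.*

- **i)** *Take any model with quadratic part $Q$ and any $\varepsilon>0$. For all $\beta$ near one and all $x,\tilde x\in\mathcal A_\beta$,*
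$$|\pi^\perp(\tilde x-x)|\le\varepsilon|\pi(\tilde x-x)|,\qquad|g_\beta(\tilde x)-g_\beta(x)-U_Q\pi(\tilde x-x)|\le\varepsilon|\tilde x-x|.$$
*In particular, $\mathcal A_\beta$ is a Lipschitz graph over a subset of $E_Q$, and its Hausdorff dimension is at most $d(Q)$.*
- **ii)** *If $d(Q)\ge1$, there is a model with quadratic part $Q$ and a $C^2$ return such that $\pi(\mathcal A_\beta)$ has interior points in $E_Q$ for every $\beta\in(0,1)$. Its attractor has dimension exactly $d(Q)$ for all $\beta$ near one.*

The asymptotic turnpike theorem is the case of dimension zero. For any finite $d(Q)$, and however many capital goods there are, a patient planner ends up following a small Lipschitz perturbation of $U_Q$ in $d(Q)$ variables.

## 4 Proofs

From now on we minimize the cost $L=-F$. The symbols $q,Q,A,B,C$ refer to $L$, so that $Q$ is positive semidefinite. This changes neither $\mathcal N(Q)$ nor the roots of $\Delta$. We also take $x^*=0$ and $L(0,0)=0$.

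### 4.1 Algebraic properties

For $\zeta\in\mathbb C^n$ and $|\lambda|=1$ we have

$$(\zeta,\lambda\zeta)^*Q(\zeta,\lambda\zeta)=\lambda^{-1}\zeta^*\left(B\lambda^2+(A+C)\lambda+B'\right)\zeta.\tag{2}$$

**Lemma 4** *If $\Delta\equiv0$, then either $Q$ has a neutral pair of dimension two, or there is a unit vector $e$ with $(e,0),(0,e)\in\mathcal N(Q)$.*

**Proof.** By (2) with $\lambda=i$, there is $\zeta=a+ib\neq0$ with $Q(\zeta,i\zeta)=0$. Hence $(a,-b)$ and $(b,a)$ lie in $\mathcal N(Q)$. If $a$ and $b$ are independent, put $Ua=-b$ and $Ub=a$. Otherwise a complex multiple of $\zeta$ is a real unit vector $e$, and the second alternative holds. ∎

**Lemma 5** *If $\Delta\not\equiv0$, there is $\gamma>0$ with the following property. Suppose that $|u_t|\le e^{\gamma|t|}$ and*

$$B'u_{t-1}+(A+C)u_t+Bu_{t+1}=0\tag{3}$$

*for all $t\in\mathbb Z$, and that all the numbers $m_t=u_t'(Au_t+Bu_{t+1})$ are nonnegative. Then $u$ has polynomial growth and $(u_t,u_{t+1})\in\mathcal N(Q)$ for all $t$.*

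**Proof.** Call a sequence *elementary* if it is a finite sum $\sum_jp_j(t)\lambda_j^t$, with polynomials $p_j$ and distinct numbers $\lambda_j$ of modulus one. An elementary sequence that tends to zero at $+\infty$ or at $-\infty$ vanishes identically. To see this, divide by the highest power of $t$ and average against each $\lambda_j^{-t}$.

Applying the adjugate matrix to (3), we find that each component of $u$ solves the scalar recurrence with characteristic polynomial $\Delta$. Choose $\gamma$ smaller than $|\log|\lambda||$ for every nonzero root $\lambda$ off the unit circle. The growth bound then makes $u$ elementary.

By (3), $m_t-m_{t+1}=q(u_t,u_{t+1})$, so $\sum_{t\ge0}q(u_t,u_{t+1})\le m_0$. The elementary sequence $Q(u_t,u_{t+1})$ therefore tends to zero, and so it vanishes. ∎

**Proof of Proposition 2.** Let $h(x)$ be the infimum of $\sum_{t\ge0}q(x_t,x_{t+1})$ over finitely supported sequences with $x_0=x$. As a decreasing limit of nonnegative quadratic forms, $h$ is such a form. It satisfies $h(x)=\inf_y[q(x,y)+h(y)]$. Completing the square gives matrices $G$ and $S\ge0$ with

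$$q(x,y)=h(x)-h(y)+|y-Gx|_S^2,\tag{4}$$

where $|w|_S^2=w'Sw$. Comparison with (2) yields

$$\Delta(\lambda)=\det(I-\lambda G')\,\det S\,\det(\lambda I-G).$$

So $S$ is positive definite, and $G$ has exactly $d(Q)$ eigenvalues of modulus one. Let $E_Q$ be the corresponding real spectral subspace, and let $U_Q$ be the restriction of $G$ to it.

Along an orbit $u$ of $U_Q$, (4) gives $\sum_{t\ge0}q(u_t,u_{t+1})\le h(u_0)$. As $u$ is elementary, $Q(u_t,u_{t+1})\equiv0$.

Conversely, let $u$ have polynomial growth and satisfy $Q(u_t,u_{t+1})\equiv0$. It solves (3), so it is elementary. By (4), $\sum_{t<0}|u_{t+1}-Gu_t|_S^2\le h(u_0)$, whence $u_{t+1}\equiv Gu_t$. A two-sided orbit of $G$ with polynomial growth lies in $E_Q$. ∎

### 4.2 Dynamic programming

Where an optimal path is interior and $L$ is differentiable, the path satisfies the Euler equations

$$D_2L(x_{t-1},x_t)+\beta D_1L(x_t,x_{t+1})=0.\tag{5}$$

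Conversely, if $L$ is $C^1$ on $\Omega$, every feasible solution of (5) is optimal. Indeed, in the discounted sum of the gradient inequalities the linear terms telescope, and the last one is $O(\beta^t)$.

The next lemma is the neighbourhood turnpike theorem in the form that we need.

**Lemma 6** *Take a model and $\eta>0$. For all $\beta$ near one, every optimal path eventually stays in the ball $|x|<\eta$, and this ball contains $\mathcal A_\beta$.*

**Proof.** Let $p=D_1L(0,0)=-D_2L(0,0)$. The value loss $\ell(x,y)=L(x,y)-p'(x-y)$ is positive away from the origin. Let $w(x)$ be the minimal cost from $x$, minus $p'x$. For $y=g_\beta(x)$,

$$w(x)=\ell(x,y)+\beta w(y)-(1-\beta)p'y.$$

Iteration bounds $w$ from below, and A3 bounds it from above, both uniformly in $\beta$. Hence $w(y)-w(x)\le c(1-\beta)-\ell(x,y)$ for a constant $c$. Being convex and uniformly bounded, the functions $w$ are also equi-Lipschitz near $0$.

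We may assume that $\eta$ is small. Let $\kappa>0$ be the minimum of $\ell$ for $|x|\ge\eta$. Choose $\eta_1<\eta$ so that every $w$ oscillates by less than $\kappa/2$ on the ball $|x|<\eta_1$. Let $\kappa_1\le\kappa$ be the minimum of $\ell$ for $|x|\ge\eta_1$, and take $c(1-\beta)\le\kappa_1/4$.

A step that starts outside the smaller ball lowers $w$ by at least $3\kappa_1/4$. So every orbit visits that ball at arbitrarily late times, and a two-sided orbit also at arbitrarily early times. If the orbit reached $|x|\ge\eta$ between two consecutive visits, $w$ would fall by at least $3\kappa/4-\kappa/4$ between them. This contradicts the choice of $\eta_1$. ∎

In the next lemma $\Delta\not\equiv0$, and $\gamma$ comes from Lemma 5. We use a Euclidean norm for which $\|U_Q^{\pm1}\|\le e^{\gamma/2}$. One is obtained by rescaling a real Jordan basis.

**Lemma 7** *Take a model and $0<\varepsilon<e^{-\gamma/2}-e^{-\gamma}$. There are $N$ and $\eta>0$ such that the following holds for all $\beta$ near one. Let $u\not\equiv0$ be the difference of two orbits of $g_\beta$ that lie in the ball $|x|<\eta$ and are indexed by $I=\mathbb N$ or $I=\mathbb Z$. Let $T\in I$, and let $t$ maximize $e^{-\gamma|t-T|}|u_t|$ over $I$. If $t-N\in I$, then $t=T$, and there is $w\in E_Q$ with*

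$$|w|=|u_t|>0,\qquad|u_{t+s}-U_Q^sw|\le\varepsilon|u_t|\quad(s=-1,0,1).\tag{6}$$

**Proof.** Let $Q_j$ be the mean of $\frac12D^2L$ on the segment joining the $j$-th pairs of the two orbits. Denote its blocks by $A_j,B_j,C_j$. It is positive semidefinite, and it tends to $Q$ uniformly as $\eta\to0$. Subtracting the two Euler equations gives

$$B_{j-1}'u_{j-1}+C_{j-1}u_j+\beta(A_ju_j+B_ju_{j+1})=0.$$

The bounded numbers $m_j=u_j'(A_ju_j+B_ju_{j+1})$ therefore satisfy

$$m_j-\beta m_{j+1}=(u_j,u_{j+1})'Q_j(u_j,u_{j+1})\ge0.$$

It follows that $m_j\ge0$. Moreover, the maximality of $t$ gives $u_t\ne0$ and $|u_{t+s}|\le e^{\gamma|s|}|u_t|$.

Suppose that (6) fails along a sequence of cases with $N\to\infty$, $\eta\to0$ and $\beta\to1$. Along a subsequence, $u_{t+s}/|u_t|$ converges for every $s\in\mathbb Z$. The limit satisfies the hypotheses of Lemma 5, so by Proposition 2 it is the orbit of a unit vector under $U_Q$. This contradicts the failure of (6).

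Finally, (6) gives $|u_{t\pm1}|\ge(e^{-\gamma/2}-\varepsilon)|u_t|>e^{-\gamma}|u_t|$. If $t\neq T$, one step towards $T$ would increase the maximized quantity. ∎

### 4.3 Perturbations and their superposition

We use two standard facts (see [4]). First, a transversal homoclinic point of a hyperbolic fixed point produces, in any neighbourhood of the closure of its orbit, a compact hyperbolic invariant set with positive entropy. Second, along the orbits $(x_t)$ of a compact hyperbolic set of $f$, the operator $\xi\mapsto(\xi_{t+1}-Df(x_t)\xi_t)$ is invertible on bounded two-sided sequences, with uniformly bounded inverse.

Let $(E,U)$ be a neutral pair with $E\ne\{0\}$. On a minimal invariant subspace $E_0$, the map $U$ is $\pm1$ or, for a suitable Euclidean norm, a plane rotation. Let $\Gamma$ be the unit sphere of $E_0$ for that norm.

**Lemma 8** *Let $O$ be a neighbourhood of $\Gamma$ in $E$. There are diffeomorphisms $f$ of $E$, arbitrarily $C^\infty$-close to $U$ on bounded sets, that have in $O$:*

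- **a)** *a hyperbolic repelling cycle, a hyperbolic attracting cycle, and an orbit going from the first to the second;*
- **b)** *if $\dim E\ge2$, a compact hyperbolic invariant set with positive entropy.*

**Proof.** Call a linear map of $E$ *good* if it has such approximations with the sets in (a) and (b) inside any given neighbourhood of $0$. By translation, $0$ may be replaced by any other fixed point. A limit of good maps is good.

*The identity is good.* Take a vector field, supported in the given neighbourhood, with an orbit from a hyperbolic source to a hyperbolic sink. If $\dim E\ge2$, let it also have a hyperbolic saddle with a homoclinic loop. Its time-$\tau$ map tends to the identity as $\tau\to0$. An arbitrarily small perturbation near one point of the loop makes that homoclinic point transversal.

*Passing to a cycle.* Let $a$ have least period $k$ under an invertible linear map $T$, and let $T^k$ be good. Choose a small ball $D$ around $a$ that is disjoint from $T^jD$ for $0<j<k$, and a smaller concentric ball $D_0$. Let $f_0$ approximate $T^k$, with its sets in $D_0$. A cutoff gives a diffeomorphism $\phi$ near the identity, supported in $D$ and equal to $T^{-k}f_0$ on $D_0$. Then $f=T\phi$ satisfies $f^k=f_0$ on $D_0$. So $T$ has the required approximations near the cycle of $a$.

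*Every $T$ with all eigenvalues of modulus one is good.* If $T$ has finite order $k$, apply the previous step to a point near $0$ of least period $k$. In general, write $T$ as a direct sum of companion matrices. In each of them, replace the roots by nearby distinct roots of unity, keeping the polynomial real. This exhibits $T$ as a limit of maps of finite order.

To conclude, put $U$ in block triangular form with respect to $E_0$, and replace the rotation angle, if there is one, by a nearby rational part of a full turn. The resulting map has a cycle in $\Gamma$, and all its powers are good. The second step applies. ∎

The models of Theorems 1(iv) and 3(ii) will be sums of convex functions acting at widely separated scales. Let $\mathcal P$ stand for one of two properties of a policy: it is chaotic, or the projection of its attractor on $E$ has interior points in $E$. Both are preserved when the state space is rescaled.

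Fix $\rho>0$. A *block at $\beta$* is a convex $C^\infty$ function $K$ on $\Re^{2n}$ with the following two properties.

1. $K$ vanishes near $0$, $DK$ is bounded, and $D^2K\to0$ at infinity.
2. There is a *tolerance* $\varepsilon>0$ for which the following holds. Let a model have $\Omega=X\times X$ containing the ball $|z|\le\rho$, and a $C^2$ cost $L=q+K+J$ with
$$|DJ|\le\varepsilon\ \text{ for }|z|\le\rho,\qquad|D^2J|\le\varepsilon\ \text{ for }\varepsilon\le|z|\le\rho.\tag{7}$$
Then its policy has property $\mathcal P$ at every discount factor within $\varepsilon$ of $\beta$.

We say that *small blocks exist* if, for some fixed $\rho$, every $\beta\in(0,1)$ and every $m$ admit a block at $\beta$ whose derivatives of orders $1,\dots,m$ are bounded by $1/m$.

**Lemma 9** *Small blocks exist in each of these cases:*

- **a)** *$(E,U)$ is a neutral pair with $E\neq\{0\}$, and $\mathcal P$ is the property of the attractor;*
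- **b)** *$(E,U)$ is a neutral pair with $\dim E\ge2$, and $\mathcal P$ is chaos;*
- **c)** *$n=1$, $Q=0$, and $\mathcal P$ is chaos.*

**Proof.** We treat (a) and (b) together. Let $\hat\Gamma=\{(x,Ux):x\in\Gamma\}$, and choose $\rho$ so that $|z|<\rho$ on $\hat\Gamma$. Fix $\beta$.

*Step 1: a nearby definite quadratic program.* Put $M=U\pi$ and $W(x)=\sum_{j\ge0}\beta^j|M^jx|^2$, so that $W(x)-\beta W(Mx)=|x|^2$. For a fixed small $\tau>0$ and every $\sigma\ge0$, the form

$$r(x,y)=|y-Mx|^2+\tau[W(x)-\beta W(y)]+\sigma|\pi^\perp x|^2$$

is positive definite.

For $\delta>0$, consider the unconstrained program with cost $c=q+\delta r$. Its value function $P$ is a positive definite quadratic form, and its policy $G$ is linear. The Bellman equation gives

$$c(x,y)=P(x)-\beta P(y)+|y-Gx|_S^2\tag{8}$$

with $S$ positive definite. Since $P(x)-\beta P(Gx)$ is positive definite, the spectral radius of $G$ is below $\beta^{-1/2}$.

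The form $c-\delta\tau[W(x)-\beta W(y)]$ is nonnegative and vanishes on the graph of $U$. The subtracted term telescopes along every path of finite cost. Hence the orbits of $U$ are optimal, that is, $G=U$ on $E$. Let $\bar G$ be the map induced by $G$ on $\Re^n/E$.

We claim that, for some $\sigma\in(0,1)$, $\bar G$ has no eigenvalue of modulus one. The optimal path minimizes a coercive quadratic form on a weighted $\ell^2$ space, and this form is affine in $\sigma$. So $G$ is analytic in $\sigma>0$. Moreover,

$$\beta\delta\sigma|\pi^\perp Gx|^2\le\beta P(Gx)\le c(x,0)-\delta\sigma|\pi^\perp x|^2,$$

and the right side does not depend on $\sigma$. Thus $\bar G\to0$ as $\sigma\to\infty$, and the analytic function $\det(I-\bar G\otimes\bar G)$ has isolated zeros. It vanishes whenever $\bar G$ has an eigenvalue of modulus one. This proves the claim.

*Step 2: the block.* Choose $0<a_1<a_2$ such that $a_1<\sqrt r<a_2$ on $\hat\Gamma$ for all $\sigma\in[0,1]$. Let $\varphi$ be smooth and convex on $[0,\infty)$, zero near $0$, affine near infinity, and such that $\varphi'(a)=2a$ on $[a_1,a_2]$. Then $\varphi(\sqrt r)$ is convex and has property 1. Each of its derivatives is bounded, uniformly in $\sigma\in[0,1]$. Take $\delta$ small, and then $\sigma$ as in Step 1.

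Let $\chi$ be a cutoff function, equal to one near $\hat\Gamma$, with compact support in $\{a_1<\sqrt r<a_2\}$. Take $f$ from Lemma 8 and put

$$g=G+(f-U)\circ\pi,\qquad K=\delta\varphi(\sqrt r)+\chi\left(|y-g(x)|_S^2-|y-Gx|_S^2\right).$$

The first term of $K$ has a positive definite Hessian on the support of $\chi$. So $K$ is convex, and as small as required, when $f$ is close enough to $U$.

We also take $O$ so small, and $f$ so close to $U$, that two further conditions hold. The pairs $(x,f(x))$ with $x\in\bar O$ lie in $\{|z|<\rho\}$ and in the interior of $\{\chi=1\}$. The matrices $\beta Dg(x)'$ with $x\in\bar O$ are uniform contractions in a common norm, which is possible because $\beta G$ has spectral radius below one.

Near these pairs, (8) shows that $q+K$ equals $P(x)-\beta P(y)+|y-g(x)|_S^2$ plus a constant. As $g=f$ on $E$, the orbits given by Lemma 8 solve the Euler equations of $q+K$.

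*Step 3: persistence.* Regard the left side of (5) as a map on bounded two-sided sequences. Its derivative at one of these orbits is the composition of

$$\xi\mapsto\zeta=\big(\xi_{t+1}-Dg(x_t)\xi_t\big)\qquad\text{and}\qquad\zeta\mapsto2\big(S\zeta_{t-1}-\beta Dg(x_t)'S\zeta_t\big).$$

The second operator has a uniformly bounded inverse, by the contraction property. The first is block triangular, because $Dg(x_t)$ restricts to $Df(x_t)$ on $E$ and induces the hyperbolic map $\bar G$ on the quotient.

As $\varepsilon\to0$, a perturbation (7), together with a change of $\beta$ by less than $\varepsilon$, alters the Euler map by a quantity that tends to zero in $C^1$, uniformly near these orbits.

In case (b), the derivative has a uniformly bounded inverse along the hyperbolic set. Choose $\alpha>0$ such that the maximal number of $3\alpha$-separated orbit segments in that set grows exponentially with their length. For small $\varepsilon$, the contraction mapping principle gives a solution of the perturbed Euler equations within $\alpha$ of each orbit. These solutions are optimal, so the perturbed policy has exponentially many $\alpha$-separated segments. It is therefore chaotic.

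In case (a), take the connecting orbit and append the component $\pi x_0$ to the Euler map. The derivative is again invertible. Indeed, the equation on the quotient determines $\pi^\perp\xi$. Given $\pi\xi_0$, the equation on $E$ is then solved forwards and backwards, and the solution is bounded because the limit cycles are attracting and repelling respectively. So, for small $\varepsilon$, the perturbed Euler equations have a two-sided solution for every value of $\pi x_0$ in an open subset of $E$. These states $x_0$ belong to the attractor.

*Case (c).* Take $\rho=3$ and $\theta=\min\{2,\beta^{-1/2}\}$. The tent map $f(x)=\theta\max\{0,\min\{x,1-x\}\}$ has entropy $\log\theta>0$ on $[-2,2]$. Following the idea of [9], put

$$\begin{aligned}\Lambda(x,y)&=\max_{|a|\le2}\left[2ax-a^2-\beta\big(2f(a)y-f(a)^2\big)\right]\\&=x^2-\beta y^2+\max_{|a|\le2}\left[\beta(y-f(a))^2-(x-a)^2\right].\end{aligned}$$

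The function $\Lambda$ is convex, Lipschitz and nonnegative, and $\Lambda(0,0)=0$. For $|x|\le2$, the last maximum is at least $\beta(y-f(x))^2$, and it is zero when $y=f(x)$. So the orbits of $f$ are the only optimal paths of $\Lambda$ on $[-2,2]$.

Suppose that strictly convex costs converge uniformly to $\Lambda$ on $[-2,2]^2$, and that the discount factors converge to $\beta$. Limits of optimal paths are optimal, so the policies of the problems restricted to $[-2,2]$ converge uniformly to $f$. Entropy is lower semicontinuous on continuous interval maps [7]. Hence these policies are eventually chaotic and map into $[-\frac32,\frac32]$. For $C^1$ costs their orbits in this interval solve (5), and so remain optimal on a larger state space.

Now mollify $\max\{0,\ \Lambda-\eta,\ b(|z|-3)\}$, where $b$ exceeds the Lipschitz constant of $\Lambda$. For small $\eta$ and a small mollifying radius, the result has property 1 and is as close to $\Lambda$ on $[-2,2]^2$ as we wish. Positive factors and additive constants do not affect optimal paths. So every positive multiple of this function is a block. ∎

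**Lemma 10** *If small blocks exist, some model with quadratic part $Q$ and a $C^2$ cost has property $\mathcal P$ for every $\beta\in(0,1)$. Some model with quadratic part $Q$ and a $C^\infty$ cost has it for an open dense set of $\beta$.*

**Proof.** Write $K^s(z)=s^2K(z/s)$, and note that $q^s=q$. Let $X$ be the unit ball and $\Omega=X\times X$. We construct

$$L=q+\sum_{k\ge1}\left(K_k^{s_k}+\psi_k\right),$$

where $K_k$ is a block at $\beta_k$ with tolerance $\varepsilon_k$. Each $\psi_k$ is smooth and convex, vanishes near $0$, has a positive definite Hessian for $|z|>1/k$, and has $C^k$ norm at most $2^{-k}$ on $\Omega$.

At stage $k$, let $\mathcal B_k\subset\Omega$ be an open ball around $0$ on which all earlier terms of the sum vanish. We impose two requirements.

- The ball $|z|\le\rho s_k$ lies in $\mathcal B_k$.
- On the sets in (7) for $\varepsilon=\varepsilon_j$, the functions $K_k^{s_k/s_j}$ ($j<k$) and $\psi_k^{1/s_j}$ ($j\le k$) satisfy the bounds in (7) with right side $2^{-k-1}\varepsilon_j$.

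For $\psi_k$, which is chosen last, multiplication by a small constant suffices. The requirements ensure that $L^{1/s_j}-q-K_j$ satisfies (7). Provided that the series converges in $C^2$, the cost $L$ is strictly convex, is minimal at $0$, and has quadratic part $Q$. It then has property $\mathcal P$ whenever $|\beta-\beta_j|<\varepsilon_j$ for some $j$.

*The $C^2$ model.* For each $m\ge2$, cover $[1/m,1-1/m]$ by the tolerance intervals of finitely many blocks with $|D^2K|\le1/m$. List all these blocks in one sequence, so that $\sup|D^2K_k|\to0$.

As $s\to0$, $DK_k^s\to0$ uniformly, and $D^2K_k^s\to0$ uniformly outside any neighbourhood of $0$. So a small $s_k$ meets both requirements and also gives $|D^2K_k^{s_k}|\le2^{-k}$ outside $\mathcal B_k$.

At any point, this last bound fails for at most one $k$, because all earlier terms vanish on $\mathcal B_k$. The series of Hessians therefore converges uniformly. Since each term vanishes near $0$, the series converges in $C^2$.

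*The $C^\infty$ model.* Let $(\beta_k)$ be dense in $(0,1)$. At stage $k$, first choose $s_k$ to meet the first requirement. Then choose a block at $\beta_k$ so small that the second requirement holds and $K_k^{s_k}$ has $C^k$ norm at most $2^{-k}$ on $\Omega$. ∎

### 4.4 Proofs of theorems

**Proof of Theorem 3.** Distinct points $x,\tilde x\in\mathcal A_\beta$ are the states at time $0$ of two two-sided orbits. By Lemma 6, these orbits lie in the ball of Lemma 7 when $\beta$ is near one. That lemma, with $I=\mathbb Z$ and $T=0$, gives (6) for $u_0=\tilde x-x$ and $u_1=g_\beta(\tilde x)-g_\beta(x)$.

It follows that $|\pi^\perp u_0|$ and $|u_1-U_Q\pi u_0|$ are at most $c\varepsilon|u_0|$, where $c$ depends only on $Q$ and on the change of norm. As $\varepsilon$ is arbitrary, (i) follows.

Part (ii) follows from Lemmas 9(a) and 10 applied to $(E_Q,U_Q)$, together with (i). ∎

**Proof of Theorem 1.**

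(i) By Theorem 3(i), the attractor is a single point.

(ii) Here $E_Q$ is spanned by a unit vector $e$, and $U_Q=\lambda=\pm1$. We have $\lambda=1$ exactly when $\Delta(1)=0$. Put $k=1$ if $\lambda=1$, and $k=2$ otherwise.

Apply Lemma 7 with $\varepsilon<1/2$. By Lemma 6, we may discard finitely many terms of an optimal path and assume that it stays in the ball $|x|<\eta$. It suffices to show that $u_t=x_{t+k}-x_t$ is absolutely summable, and we may assume $u\not\equiv0$. Let $t(T)$ be a maximizer as in Lemma 7.

Suppose first that $t(T)<N$ for infinitely many $T$. For such $T\ge\max\{t,N\}$,

$$e^{-\gamma(T-t)}|u_t|\le2\eta\,e^{-\gamma(T-N)}.$$

Hence $|u_t|\le2\eta e^{-\gamma(t-N)}$ for all $t$.

Otherwise (6) holds at every large $t$. It shows that $|e'u_t|\ge|u_t|/2$, and that $\lambda e'u_{t+1}$ has the sign of $e'u_t$. So $e'(x_{t+k}-x_t)$ eventually has a constant sign on each residue class modulo $k$. Its sum over each class telescopes and is bounded. Thus $\sum|u_t|<\infty$.

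Every recurrent point now has period at most two. The entropy is zero by the variational principle [4].

(iii) By Proposition 2 or Lemma 4 there is a neutral pair with $E\ne\{0\}$. Take $E$ minimal. Choose a Euclidean structure on $\Re^n$ in which $U$ is an isometry, and extend $U$ by the identity on $E^\perp$. On $X\times X$, with $X$ the unit ball, put

$$v=y-Ux,\qquad H=|v|^2+|x|^6,\qquad L=q+H^2-c\,|x|^8\langle Ux,v\rangle.$$

Use $(x,v)$ as coordinates, and let $(\xi,\nu)$ be a direction. The second derivative of $H^2$ is at least $4\Theta$, where $\Theta=H(|\nu|^2+|x|^4|\xi|^2)$. The second derivative of $|x|^8\langle Ux,v\rangle$ is bounded in modulus by a constant times

$$|x|^7|v||\xi|^2+|x|^8|\xi||\nu|\le\Theta.$$

So $L-H^2/2$ is convex for small $c>0$. Since $H^2$ is strictly convex, so is $L$. Its golden rule is $0$ and its quadratic part is $Q$.

For $x\in E$ and $y=Ux$ we have

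$$D_1L=(12|x|^{10}+c|x|^8)x,\qquad D_2L=-c|x|^8y.$$

Hence every orbit of $U$ in $E$ with $|x|^2=c(1-\beta)/(12\beta)$ solves (5). For $\beta$ near one it is feasible, and so optimal. It stays at a fixed positive distance from the optimal steady state $0$.

(iv) If $Q$ has a neutral pair of dimension at least two, apply Lemmas 9(b) and 10. By Proposition 2 and Lemma 4, the only other possibility is a unit vector $e$ with $(e,0),(0,e)\in\mathcal N(Q)$.

In that case, let $\pi$ be the projection on the line of $e$. Then $q$ depends only on $(\pi^\perp x,\pi^\perp y)$. Let $L_1$ be one of the two one-dimensional costs given by Lemmas 9(c) and 10. On $X\times X$, with $X=\{x:|\pi x|\le1,\ |\pi^\perp x|\le1\}$, put

$$L=q+|\pi^\perp x|^4+|\pi^\perp y|^4+L_1(e'x,e'y).$$

This defines a model with quadratic part $Q$. The problem splits into two independent problems, so its policy is chaotic whenever the policy of $L_1$ is. ∎
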